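# Sharp False Alarm Tails for the Isolation-Distance Anomaly Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detector of Kontorovich, Hendler and Menahem accepts a point that lies close to the training sample. When nothing is known about the separation distance, its radius is the largest nearest-neighbor distance in the sample, plus a vanishing slack. We determine how far its false alarm guarantee can be improved, in the worst case over separable metric spaces and iid samples.

For fixed $\lambda$, the worst-case probability that the false alarm rate exceeds $\lambda/n$ tends to exactly $1/(1+\lambda)$. The doubling dimension can therefore be removed altogether, but the tail is heavy. With $K$-th nearest neighbors, for fixed $K$, the limit is $1/(1+\lambda+\dots+\lambda^K/K!)$. A single distribution on the unit interval attains all these values along subsequences. We also find, up to absolute constants, the sample size needed for a small false alarm rate $\epsilon$ with confidence $1-\delta$. It falls to $O(\ln(1/\delta)/\epsilon)$ only when $K$ reaches the order of $\min\{\ln(1/\epsilon),\ln(1/\delta)\}$.

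## 1 Introduction

In the framework of Kontorovich, Hendler and Menahem [10], a detector is trained on normal points only. Each false alarm has unit cost, and missing any anomaly has a catastrophic cost $C$. Anomalies lie at distance more than $\gamma$ from all normal points. If $\gamma$ is known, the detector accepts everything within distance $\gamma$ of the sample. If there is not even a prior on $\gamma$, it uses the radius $\hat\rho_n+s_n$, where

$$\hat\rho_n=\max_i\min_{j\ne i}d(X_i,X_j)$$

is the empirical *isolation distance* and $s_n$ is a slack. This is the classifier tested in the experiments of [10].

Its expected false alarm rate is bounded there by $(2\Delta/s_n)^{\mathrm{ddim}+2}/(en)$, where $\Delta$ is the diameter and ddim the doubling dimension. At the recommended slack $s_n=\Delta^{\mathrm{ddim}+3}/(Cen)$, this bound grows with $n$. A standard exchangeability argument replaces it by $1/(n+1)$. An operator who trains an alarm system once, however, needs a guarantee for that particular training set. Markov's inequality gives $1/(n\delta)$ with confidence $1-\delta$, whereas one would hope for $O(\ln(1/\delta)/n)$.

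We show that this hope fails even on the real line, and we find the correct answer. Let $Q_n(t)$ be the worst-case probability that the false alarm rate exceeds $t$. As $n\to\infty$, it passes through three regimes.

| Threshold | Worst-case probability |
|---|---|
| $t=\lambda/n$, with $\lambda\le(1-\eta)\ln n$ and $\eta>0$ fixed | $Q_n(t)\sim 1/(1+\lambda)$ |
| $t=\beta\ln n/n$, with $\beta>0$ a fixed non-integer | $Q_n(t)=\Theta\big((\ln n)^{-\lceil\beta\rceil}\big)$ |
| $t\to0$ and $nt/\ln(1/t)\to\infty$ | $\ln\dfrac1{Q_n(t)}\sim nt\,\dfrac{\ln\ln(1/t)}{\ln(1/t)}$ |

The upper bounds hold in every separable metric space and the lower bounds hold on the line. For small $\epsilon$ and $\delta\le1/e$, the sample size needed for false alarm rate $\epsilon$ with confidence $1-\delta$ is

$$\Theta\left(\frac1\epsilon\min\left\{\frac1\delta,\ \ln\frac1\epsilon+\frac{\ln(1/\delta)\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right\}\right).$$

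We also determine what is gained by using $K$-th nearest neighbors in the radius. For example, at 99% confidence and large $n$, the best false alarm bound is $99/n$ for the original classifier and about $7.3/n$ for $K=3$.

**Related work** Detection by a union of balls goes back to Devroye and Wise [7]. Baíllo, Cuevas and Justel [3] chose the radius by cross-validation, and Penrose [13] studied $\hat\rho_n$ for Euclidean densities.

At a fixed radius, the false alarm rate is the metric missing mass of Berend and Kontorovich [4]. The closest work on it is by Maurer [12]. He shows that, with confidence $1-\delta$, it lies within $1/n+\sqrt{3/(n\delta)}$ of the fraction of isolated sample points. His exponential bounds use either a local packing number or a different, sequential estimator. Error bounds for leave-one-out estimates of more general data-dependent sets appear in [9, 17]. We know of no earlier determination of the tail at scale $1/n$ when the radius is chosen from the same sample.

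The bound $1/(n+1)$ is an instance of conformal prediction [15]. Calibration on held-out data gives exponential tails [14, 16]. Without held-out data, Markov's inequality can be essentially tight, as shown by Bian and Barber [5] for conformal methods and by Aden-Ali et al. [1] for one-inclusion graphs. Those papers design the algorithm as part of the counterexample, whereas ours is given in advance. Liang and Barber [11] obtain guarantees from stability, with additive error of order at least $n^{-1/2}$.

We borrow two techniques. Bounding moments by adding fresh points and using exchangeability is familiar from scenario optimization [6]; see also [11]. Superposing hard instances to obtain one hard distribution follows Antos and Lugosi [2].

**Definitions and notation** Let $(\mathcal X,d)$ be a separable metric space, $P$ a Borel probability measure on it, and $B(x,r)$ the closed ball. The sample $S=(X_1,\dots,X_n)$ is iid from $P$, and $n>K\ge1$. The *score* of a sample point is its distance to the $K$-th nearest of the other sample points, counted with multiplicity. Let $\rho_K(S)$ be the largest score, so that $\rho_1(S)=\hat\rho_n$.

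The classifier $f_{n,r}$ rejects $x$ when $d(x,S)>r$. Its false alarm rate $\mathrm{FA}(f_{n,r})$ is the $P$-mass of the rejected set. Put

$$U(S)=\{x:d(x,S)>\rho_K(S)\},\qquad F(S)=P(U(S)),$$

$$Q_{n,K}(t)=\sup_{\mathcal X,d,P}\Pr(F(S)>t),\qquad e_K(x)=\sum_{i=0}^K\frac{x^i}{i!}.$$

A larger radius can only lower the false alarm rate, so our upper bounds allow any slack. Remark 1 treats slack in the lower bounds.

**Paper outline** Section 2.1 contains two general lemmas and Section 2.2 the hard examples. Sections 2.3 and 2.4 determine the tail, and Section 2.5 the sample complexity. Section 3 discusses the scope of the results.

## 2 Theoretical results

### 2.1 Preliminaries

Let $Y_1,Y_2,\dots$ be further independent draws from $P$. Call points $y_1,\dots,y_m$ *sparse* for $S$ if they all lie in $U(S)$ and each has at most $K-1$ of the others within distance $\rho_K(S)$. Any $m\le K$ points of $U(S)$ are sparse.

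**Lemma 1.** *If sparse points are appended to $S$, each of them has a strictly larger score in the enlarged sample than every point of $S$. Consequently,*

$$\Pr(Y_1,\dots,Y_m\text{ are sparse for }S)\le\binom{n+m}{m}^{-1}\le\frac{m!}{n^m}.$$

*Proof.* Appending points cannot raise a score, so the old scores remain at most $\rho_K(S)$. A new point has fewer than $K$ other points within that distance, so its score is larger. At most one set of $m$ indices can strictly outscore all the rest, and the $n+m$ points are exchangeable. □

Taking $m=1$ and $m=K$ gives

$$\mathbf E F(S)\le\frac1{n+1},\qquad Q_{n,K}(t)\le\Big(\frac K{nt}\Big)^K.\tag{1}$$

For $m>K$, fresh points may fail to be sparse because they are close to one another. The next lemma is our means of controlling this.

**Lemma 2.** *For every $\theta>0$,*

$$\Pr\Big(Y_1,\dots,Y_m\in U(S)\ \text{ and }\ P\Big(\bigcup_{i\le m}B(Y_i,\rho_K(S))\Big)\ge\theta\Big)\le e^{-n\theta}.$$

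*Proof.* Condition on the $Y_i$. Let $r$ be the least radius at which $\bigcup_iB(Y_i,r)$ has mass at least $\theta$. If no radius qualifies, the event is empty; otherwise a least one exists by right-continuity. On the event, $\rho_K(S)\ge r$, so $S$ avoids this fixed union. That has probability at most $(1-\theta)^n$. □

### 2.2 A family of hard distributions

Take the normal set to be $[0,1]$, with a single anomaly at $3$. The normal set has isolation distance $0$, so the assumptions of [10] hold. Our distributions are supported on $\{0\}\cup\{1/j!:j\ge1\}$, and we list the nonzero atoms in order of increasing $j$. An atom is *light* if it receives at most $K$ sample points. A light atom is *empty* if it receives none, and *thin* otherwise.

**Lemma 3.** *Suppose that $0$ is not light, that $1/j!$ is empty, and that no earlier atom is thin. If $1\le a\le j-1$ and $0\le s<1/(j+1)!$, then the classifier with radius $a\rho_K(S)+s$ rejects $1/j!$.*

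*Proof.* Sample points at $0$ or at earlier atoms have score $0$. Those at later atoms are within $1/(j+1)!$ of the points at $0$. Hence $\rho_K(S)\le1/(j+1)!$, and the radius is less than $j/(j+1)!$. Every other atom is at distance at least $j/(j+1)!$ from $1/j!$. □

**Lemma 4.** *Consider a list of $m$ atoms of mass $q$ each, where $mq\le\xi\le1/2$. Put $\mu=nq/(1-\xi)$, and suppose $me^{-\mu}\ge2k$ for an integer $k\ge1$. With probability at least*

$$e_K(\mu)^{-k}-\exp(-me^{-\mu}/8),$$

*the list contains $k$ empty atoms that are preceded by no thin atom of the list.*

*Proof.* Reveal the counts in order. Given the past, the next count $N$ is binomial, with at most $n$ trials and success odds at most $q/(1-\xi)$. Thus $\Pr(N=i)\le\Pr(N=0)\,\mu^i/i!$. A light atom is therefore empty with conditional probability at least $\pi=1/e_K(\mu)$.

We claim that, given the past, with probability at least $\pi^\ell$ none of the next $\ell$ light atoms is thin. If fewer than $\ell$ light atoms remain, the claim refers to all of them. Use induction on the number of unrevealed atoms. If the next atom is light with probability $w$, the probability in question is at least $(1-w)\pi^\ell+w\pi\cdot\pi^{\ell-1}=\pi^\ell$.

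It remains to ensure that there are $k$ light atoms. The number of empty atoms has mean $E=m(1-q)^n\ge me^{-\mu}\ge2k$. Indicators of empty bins are negatively associated and so obey the Chernoff bounds [8]. Hence this number is at most $E/2$ with probability at most $e^{-E/8}$. □

**Corollary 1.** *Let $n\ge4K$, let $k\ge1$ be an integer, and let $t>0$ and $0<\xi\le1/2$. Put*

$$\mu=\frac{nt}{(1-\xi)k},\qquad A=\frac{\xi e^{-\mu}}t.$$

*If $A>4$, then*

$$Q_{n,K}(t)\ge e_K(\mu)^{-k}-e^{-kA/16}-e^{-n/8}.$$

*Proof.* Put mass $q=t/k$ on each of $m=\lfloor\xi/q\rfloor$ consecutive atoms $1/j!$ with $j\ge2$, and put the remaining mass on $0$. Since $A>4$, we have $q<\xi$. Hence $m\ge\xi/(2q)$ and $me^{-\mu}\ge kA/2$.

The atom $0$ has mass at least $1/2$, so by Hoeffding's inequality it is light with probability at most $e^{-n/8}$. Lemmas 3 and 4 now give the stated bound for $\Pr(F(S)\ge t)$. For strict inequality, apply this to $t'>t$ and let $t'\downarrow t$. □

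*Remark 1.* Starting the atoms at $j\ge a+1$ gives the same bound for the radius $a\rho_K(S)+s$, for any $a\ge1$ and all sufficiently small $s$. If the example is shrunk by a factor $\sigma$, the admissible slack scales as $\sigma$, while the slack of [10] scales as $\sigma^{\mathrm{ddim}+3}$. Corollary 1 therefore holds for the exact classifier of [10], on a suitably scaled line. The inequality in Lemma 3 is strict, so the atoms can also be replaced by uniform distributions on short intervals.

### 2.3 Moderate confidence

**Theorem 1.** *Fix $K\ge1$ and $\eta\in(0,1)$. As $n\to\infty$, uniformly over $0<\lambda\le(1-\eta)\ln n$,*

$$Q_{n,K}(\lambda/n)=\frac{1+o(1)}{e_K(\lambda)}.$$

*Proof.* For the lower bound, use Corollary 1 with $k=1$ and $\xi=1/\ln n$. Then $e_K(\mu)\sim e_K(\lambda)$ and $A\ge n^\eta/(e^2\ln^2n)$, so the error terms are negligible.

For the upper bound, fix $P$, put $t=\lambda/n$, and let $n>2K$. Call a sample $S'$ *bad* if $F(S')>t$, and let $p_m$ be the probability that a sample of size $m$ is bad. We first show that

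$$\sum_{i=0}^K\binom ni t^i\,p_{n-i}\le1.\tag{2}$$

For a bad sample $S'$, define

$$\tau(S')=\inf\{r:P\{x:d(x,S')>r\}\le t\},\qquad T(S')=\{x:d(x,S')\ge\tau(S')\}.$$

By right-continuity,

$$P\{x:d(x,S')>\tau(S')\}\le t.\tag{3}$$

Since $S'$ is bad, $\tau(S')>\rho_K(S')$, and so $T(S')\subseteq U(S')$. Letting $r\uparrow\tau(S')$ shows that $P(T(S'))\ge t$.

For a set $I$ of at most $K$ indices, let $S_I$ be $S$ with those indices deleted. Let $E_I$ be the event that $S_I$ is bad and $X_i\in T(S_I)$ for every $i\in I$. Then $\Pr(E_I)\ge t^{|I|}p_{n-|I|}$, so (2) follows if these events are disjoint.

Suppose that $E_I$ and $E_J$ both occur, with $I\ne J$. By Lemma 1, each of $I$ and $J$ strictly outscores its complement in $S$. The two sets must then be nested, say $I\subsetneq J$. Choose $j\in J\setminus I$. Apart from $X_j$, the sample $S_I$ has at most $K-1$ points beyond those of $S_J$. Hence

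$$\rho_K(S_I)\ge d(X_j,S_J)\ge\tau(S_J).$$

Also $d(x,S_I)\le d(x,S_J)$ for every $x$. By (3), $F(S_I)\le t$, a contradiction. This proves (2).

Next we compare $p_n$ with $p_{n-i}$ for $i\le K$. Let $S'$ consist of the first $n-i$ points. Let $B^\circ$ be the open ball of radius $\rho_K(S')$ about the first point of $S'$ with maximal score. If the last $i$ points avoid $B^\circ$, that score is unchanged. Then $\rho_K(S)\ge\rho_K(S')$ and $U(S)\subseteq U(S')$. Therefore

$$p_n\le p_{n-i}+K\,\mathbf EP(B^\circ).$$

If $P(B^\circ)>\theta$, then for some point of $S'$, the smallest closed ball about it of mass at least $\theta$ contains at most $K-1$ other points of $S'$. A union bound over the center and the exceptional indices bounds this probability by $n^Ke^{-(n-2K)\theta}$. Taking $\theta=(K+1)\ln n/(n-2K)$ gives $\mathbf EP(B^\circ)=O_K(\ln n/n)$. Substitution in (2) yields, uniformly in $P$,

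$$p_n\le\Big(\sum_{i=0}^K\binom nit^i\Big)^{-1}+O_K\Big(\frac{\ln n}n\Big).$$

The sum is $(1+o(1))e_K(\lambda)$, which is $O(\ln^Kn)$. This completes the proof. □

The examples used so far depend on $n$ and $\lambda$. In fact one distribution suffices.

**Theorem 2.** *For every sequence $s_n\ge0$ tending to zero, there is a distribution on $[0,1]$ such that, for all $K\ge1$, $a\ge1$ and $\lambda>0$,*

$$\limsup_{n\to\infty}\Pr\Big(\mathrm{FA}\big(f_{n,\,a\rho_K(S)+s_n}\big)>\frac\lambda n\Big)=\frac1{e_K(\lambda)}.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, let $\lambda_1,\lambda_2,\dots$ list every positive rational infinitely often. Divide the positive integers into consecutive blocks $J_l$ of sizes $m_l=\lceil le^{2\lambda_l}\rceil$. Give each atom $1/j!$ with $j\in J_l$ the mass $\lambda_l/n_l$, and put the remaining mass on $0$. Choose $n_1<n_2<\cdots$ successively, so large that:

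1. $m_l\lambda_l/n_l\le2^{-l-1}$;
2. $s_{n_l}<1/(j+1)!$ for every $j\in J_l$;
3. with probability at least $1-1/l$, the atom $0$ and every atom of the earlier blocks receive more than $l$ of $n_l$ sample points.

Condition 1 leaves mass at least $1/2$ on $0$, so condition 3 can be arranged before the later blocks are chosen.

Fix a rational $\lambda'>\lambda$, and let $l\to\infty$ along the indices with $\lambda_l=\lambda'$. Apply Lemma 4 to block $J_l$, with $n=n_l$, $k=1$ and $\xi=2^{-l-1}$. Here $\mu\to\lambda'$ and $m_le^{-\mu}\ge l$. By conditions 2 and 3 and Lemma 3, an atom of mass $\lambda'/n_l$ is rejected with probability at least $1/e_K(\lambda')-o(1)$. Finally, let $\lambda'\downarrow\lambda$. □

### 2.4 High confidence

Beyond $t=\ln n/n$, a single missed atom no longer suffices in our examples, because an atom of that mass is too unlikely to be empty. Several atoms must be missed at once. For the original classifier, we show that no metric space offers a substantially cheaper way to fail.

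**Theorem 3.** *Let $K=1$ and $n\to\infty$.*

*(i) For every fixed non-integer $\beta>0$,*

$$Q_{n,1}(\beta\ln n/n)=\Theta_\beta\big((\ln n)^{-\lceil\beta\rceil}\big).$$

*(ii) If $t\to0$ and $nt/\ln(1/t)\to\infty$, then*

$$\ln\frac1{Q_{n,1}(t)}\sim nt\,\frac{\ln\ln(1/t)}{\ln(1/t)}.$$

*Proof.* Write $\lambda=nt$ and $L=\ln(1/t)$. Let $\eta\in(0,1/2)$ and let $k\ge1$ be an integer. We claim that

$$(k-1)\ln\frac1{\eta t}\le(1-2\eta)\lambda\quad\Longrightarrow\quad Q_{n,1}(t)\le\frac{k!}{(\eta\lambda)^k}+ke^{-\eta\lambda}.\tag{4}$$

Let $g_i$ be the probability that $F(S)>t$ and $Y_1,\dots,Y_i$ are sparse, so that $g_0=\Pr(F(S)>t)$. For $0\le i<k$, put

$$\theta_i=\eta t+\frac in\ln\frac1{\eta t}\le(1-\eta)t.$$

Suppose the event defining $g_i$ occurs, and the balls of radius $\rho_1(S)$ about $Y_1,\dots,Y_i$ cover mass less than $\theta_i$. Then $Y_{i+1}$ extends the sparse sequence with probability at least $t-\theta_i\ge\eta t$. By Lemma 2,

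$$g_{i+1}\ge\eta t\,(g_i-e^{-n\theta_i})=\eta t\,\big(g_i-e^{-\eta\lambda}(\eta t)^i\big).$$

Divide by $(\eta t)^{i+1}$ and sum over $i$ to obtain $g_0\le g_k/(\eta t)^k+ke^{-\eta\lambda}$. Lemma 1 gives $g_k\le k!/n^k$, which proves (4).

For (i), take $k=\lceil\beta\rceil$ and fix $\eta$ with $k-1<(1-2\eta)\beta$. For large $n$, (4) applies and gives the upper bound. For the lower bound, use Corollary 1 with the same $k$ and $\xi=1/\ln n$. Then $\mu\le(\beta/k)\ln n+2$. Since $\beta<k$, the quantity $A$ grows as a positive power of $n$, and the main term $(1+\mu)^{-k}$ dominates.

For (ii), fix $\eta$ and apply (4) with

$$k=\Big\lfloor\frac{(1-2\eta)\lambda}{\ln(1/(\eta t))}\Big\rfloor\sim(1-2\eta)\frac\lambda L.$$

The first term in (4) is at most $(\eta L)^{-k}$, and the second is $e^{-(\eta-o(1))\lambda}$. Thus $\ln(1/Q_{n,1}(t))\ge(1-2\eta-o(1))\lambda\ln L/L$.

Conversely, use Corollary 1 with $\xi=1/L$ and $k=\lceil(1+\eta)\lambda/L\rceil$. Then $\mu\sim L/(1+\eta)$ and $A=e^{L-\mu}/L$. Both $A/\mu$ and $n/(k\mu)$ tend to infinity, so the error terms are $o(e^{-k\mu})$. The main term is at least $e^{-k\mu}$. Hence

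$$\ln\frac1{Q_{n,1}(t)}\le k\ln(1+\mu)+o(1)\sim(1+\eta)\frac{\lambda\ln L}L.$$

Let $\eta\downarrow0$. □

### 2.5 Sample complexity

We now allow $K$ to vary with the other parameters. This requires an upper bound that is uniform in $K$.

**Lemma 5.** *For all $n>K\ge1$, $t\in(0,1)$ and integers $j\ge1$,*

$$Q_{n,K}(t)\le5t^{-16j}e^{-nt/8}+7\Big(\frac{8Kj}{nt}\Big)^{Kj}.$$

*Proof.* Put $\ell=16j$ and $m=Kj$. For a sample with $F(S)>t$, write $\rho=\rho_K(S)$ and $\nu=P(\cdot\mid U(S))$, and let

$$W=\{x\in U(S):\nu(B(x,\rho))\le1/\ell\}.$$

Let $p'$ be the probability that $F(S)>t$ and $\nu(W)\le1/2$. Let $p''$ be the probability that $F(S)>t$ and $\nu(W)>1/2$.

In the first case, draw $\ell$ points from $\nu$. Their $\rho$-balls cover each point of $U(S)\setminus W$ with probability at least $1-1/e>0.6$. The covered $\nu$-mass has mean at least $0.3$, so it is at least $1/8$ with probability at least $1/5$. Now $\ell$ draws from $P$ all lie in $U(S)$ with probability at least $t^\ell$, and conditionally on this they are iid from $\nu$. Lemma 2 with $\theta=t/8$ gives $p't^\ell/5\le e^{-nt/8}$.

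In the second case, draw $8m$ points from $\nu$. Call one *good* if it lies in $W$ and has at most $K-1$ of the others within distance $\rho$. A point in $W$ has at most $8m/\ell=K/2$ such neighbors in expectation. By Markov's inequality, each point is good with probability at least $1/4$. Hence at least $m$ points are good with probability at least $1/7$.

Any $m$ good points are sparse. By a union bound over subsets, $m$ draws from $\nu$ are sparse with probability at least $\frac17\binom{8m}m^{-1}$. Lemma 1 now gives

$$p''\le7t^{-m}\binom{8m}m\frac{m!}{n^m}\le7\Big(\frac{8m}{nt}\Big)^m.\qquad\square$$

Let $n_K(\epsilon,\delta)$ be the least $n_0>K$ such that $Q_{n,K}(\epsilon)\le\delta$ for every $n\ge n_0$.

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/e$, and put $L=\ln(1/\epsilon)$ and $h=\ln(1/\delta)$. For every integer $1\le K\le\min\{h,L\}$,*

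$$n_K(\epsilon,\delta)=\Theta\Big(\frac\Psi\epsilon\Big),\qquad\Psi=\min\Big\{K\delta^{-1/K},\ L+\frac{hL}{K\ln(eL/K)}\Big\},$$

*with absolute implied constants.*

*Proof.* Define

$$v=\min\{Ke^{h/K-1},L\},\qquad g=\ln(ev/K),\qquad k=\lfloor h/(Kg)\rfloor.$$

Then $v\ge K$, $k\ge1$, $Kg\le v$ and $kKg\le h\le2kKg$.

We first check that $kv\le\Psi\le3kv$. If $v=Ke^{h/K-1}$, then $k=1$ and $v\le\Psi\le ev$. Otherwise $v=L$, and we put $z=h/(Kg)\ge1$. The second expression in $\Psi$ is $L(1+z)$, and the first is $K(eL/K)^z\ge Lz$. The inequalities follow since $k=\lfloor z\rfloor$.

*Upper bound.* Let $n\epsilon\ge610\,kv$. If $v=Ke^{h/K-1}$, then (1) gives $Q_{n,K}(\epsilon)\le\delta$. Otherwise $v=L$, and we use Lemma 5 with $j=2k$. Its first term is at most

$$5e^{32kL-76kL}\le\tfrac12e^{-2kL}\le\delta/2.$$

Since $610/16>14e$, its second term is at most

$$7\Big(\frac K{14eL}\Big)^{2kK}\le\tfrac12e^{-2kKg}\le\delta/2.$$

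*Lower bound.* Let $n=\lfloor kv/(4\epsilon)\rfloor$ and use Corollary 1 with $\xi=1/2$. Then $\mu=2n\epsilon/k\le v/2\le L/2$. For small enough $\epsilon_0$,

$$n\ge4K,\qquad A\ge\tfrac12e^{L/2}\ge16(\mu+3),\qquad n/8\ge k\mu+3.$$

Each error term is thus at most $e^{-3}e^{-k\mu}\le e^{-3}e_K(\mu)^{-k}$, and so $Q_{n,K}(\epsilon)\ge0.9\,e_K(\mu)^{-k}$.

For $y\ge1$, termwise comparison gives $e_K(\mu)\le y^Ke^{\mu/y}$. Taking $y=v/K$ yields $e_K(\mu)\le e^{Kg-K/2}$. Therefore

$$Q_{n,K}(\epsilon)\ge0.9\,e^{-h+kK/2}>\delta.\qquad\square$$

**Corollary 2.** *In the range of Theorem 4, $n_K(\epsilon,\delta)=O(h/\epsilon)$ if and only if $K=\Omega(\min\{h,L\})$.*

*Proof.* With $x=h/K\ge1$ and $y=L/K\ge1$,

$$\frac\Psi h=\min\Big\{\frac{e^x}x,\ \frac yx+\frac y{\ln(ey)}\Big\}.$$

This is bounded when $\min\{x,y\}$ is bounded, and it tends to infinity when $\min\{x,y\}$ does. □

## 3 Discussion and future work

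The false alarm guarantee of the isolation-distance classifier needs no assumption on dimension. Indeed, our upper bounds never use the triangle inequality. What limits the guarantee is the required confidence, and that limit is already reached on the line.

Our lower bounds concern this family of radii, not all learners. Calibrating the radius on held-out data achieves sample complexity $O(\ln(1/\delta)/\epsilon)$ [14, 16]. Corollary 2 gives the order of $K$ needed to match this without splitting the sample.

Increasing $K$ preserves consistency. Suppose the normal set is totally bounded, and partition it into finitely many Borel sets of diameter at most $\gamma/2$. If every part of positive mass receives more than $K$ points, then $\rho_K(S)\le\gamma/2$. For fixed $P$ and $K=o(n)$, this fails with exponentially small probability. With any vanishing slack, the expected false alarm rate plus $C$ times the probability of a missed anomaly is then at most $1/(n+1)+Ce^{-cn}$ for large $n$, where $c>0$ depends on $P$ and $\gamma$.

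We have not determined the leading constant in Theorem 3(i), or the exact exponent when $t$ is fixed. It would also be interesting to extend Theorem 3 to $K>1$, and to analyze directionally sensitive scores of the kind suggested in [10].
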